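# Contraction metrics with conservative rows for tracking of flexible-joint port-Hamiltonian robots: existence and obstructions

Claude

*Autonomous unpublished manuscript*

**Summary.** The virtual contraction based controllers of Reyes-Báez, van der Schaft, Jayawardhana and Pan are built from a vector field $\phi$ and a contraction metric for $\dot x=-\phi(x)$ whose rows are conservative, that is, a Hessian metric. We ask which fields can be used. Contraction is not enough: some contracting planar polynomial fields have no Hessian contraction metric. We then consider smooth systems on $\mathbb R^n$, $n\ge2$, with a globally asymptotically and locally exponentially stable origin, along which some convex radially unbounded function decreases outside a compact set. For these, four properties are equivalent:

- Some Hessian contraction metric gives tracking for all link gains.
- Hessian contraction metrics exist for all small perturbations of the field, after every change of time.
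- A convex Lyapunov function exists.
- There is no nontrivial compact convex set into which $\phi$ points, possibly tangentially, at all extreme points.

**Keywords:** flexible-joint robots, tracking control, contraction, Hessian metrics, convex Lyapunov functions

## 1 Introduction

Reyes-Báez et al. [1] proposed a family of virtual contraction based controllers (v-CBC) for flexible-joint robots (FJRs) in port-Hamiltonian form. The designer chooses the desired dynamics $\dot x=-\phi(x)$ of the link position error, a contraction metric $\Pi$ for it, and a damping gain. The proportional action is the line integral of $\Pi$, so the rows of $\Pi$ must be conservative. The experiments in [1] use constant metrics, for which this is automatic. It is natural to ask how much the requirement restricts $\phi$ in general.

Without the requirement, contraction metrics are supplied by converse theorems such as those of Giesl [2]. With it, the metric must be a Hessian in the given joint coordinates. Hessian metrics appear in the gradient flows of Alvarez et al. [3], in the differential passivity theory of Forni et al. [4], and in recent work on dissipative Hamiltonian systems [5, Remark 18]. In those works the potential comes with the model. Amari and Armstrong [6] study whether a given metric is Hessian in some coordinates, whereas here the coordinates are fixed and the metric is free. We know of no converse theorem or counterexample for this class of contraction metrics.

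The question turns out to be tied to convex Lyapunov functions. Ahmadi and Jungers [7] proved that stable switched linear systems have convex polynomial ones. For nonlinear systems, Jongeneel and Schwan [8] obtained the necessary condition that $\phi(x)$ is never a negative multiple of $x\neq0$.

In the present work we give a necessary and sufficient condition for a convex Lyapunov function, under Assumptions 1 and 2 below. We then show that such a function can be turned into the potential of a Hessian contraction metric, and that the resulting controller tracks for all gains. If the condition fails and $n\ge2$, two things happen. Every Hessian metric produces a false equilibrium for some gains. Moreover, there are contracting fields with almost the same directions as $\phi$ that have no Hessian contraction metric at all.

Section 2 contains the preliminaries. Section 3 states the problem and the main theorem, which is proved in Section 4. Section 5 gives examples and Section 6 concludes.

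## 2 Preliminaries

### 2.1 Contraction metrics with conservative rows

Smooth means $C^\infty$. Let $\phi:\mathbb R^n\to\mathbb R^n$ be smooth with $\phi(0)=0$, and consider
$$\dot x=-\phi(x).\tag{1}$$
Its flow is $\Phi_t$, and the *future* of a set $Q$ is $\mathcal O(Q)=\bigcup_{t\ge0}\Phi_t(Q)$. For a symmetric matrix function $\Pi$, put
$$\mathcal L\Pi=\sum_i\phi_i\frac{\partial\Pi}{\partial x_i}+\Pi\frac{\partial\phi}{\partial x}+\frac{\partial\phi}{\partial x}^{\top}\Pi .$$

**Definition 1.** A smooth $\Pi(x)>0$ is a *contraction metric* for $\phi$ with rate $\beta>0$ if $\mathcal L\Pi\ge2\beta\Pi$ on $\mathbb R^n$. It is *Hessian* if $\Pi=\nabla^2\psi$. We normalize the potential by $\psi(0)=0$ and $\nabla\psi(0)=0$.

By the Poincaré lemma, a symmetric $\Pi$ has conservative rows exactly when it is Hessian. In that case $\int_0^x\Pi(\xi)\,d\xi=\nabla\psi(x)$.

**Assumption 1.** The origin of (1) is globally asymptotically stable, and the smallest real part $\beta_0$ of an eigenvalue of $A=\frac{\partial\phi}{\partial x}(0)$ is positive.

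Given $\beta\in(0,\beta_0)$, fix $P>0$ with $PA+A^\top P>2\beta P$, and put $V_0=\frac12x^\top Px$. Near the origin,
$$\mathcal LP\ge2\beta P,\qquad \nabla V_0^\top\phi\ge2\beta V_0.\tag{2}$$

The next lemma is known in substance [2]. It shows that every field satisfying Assumption 1 is contracting.

**Lemma 1.** *Under Assumption 1 there is a smooth, positive definite, radially unbounded $W$, equal to $V_0$ near the origin, with $\nabla W^\top\phi>0$ for $x\ne0$. There is also a contraction metric $\Pi\ge P$ with rate $\beta$.*

*Proof.* The converse Lyapunov theorem [9, Theorem 4.17] gives a function $W_1$ with all these properties except equality with $V_0$. Let (2) hold on $\{V_0\le s_1\}$, and choose $s_2>0$ with $\{W_1\le s_2\}\subset\{V_0<s_1\}$. Take $W=\theta_1(V_0)+\theta_2(W_1)$ with smooth $\theta_1,\theta_2$ as follows. The function $\theta_1$ is the identity near $0$, has positive derivative on $[0,s_1)$, and is constant afterwards. The function $\theta_2$ vanishes on $[0,s_2]$, has positive derivative afterwards, and is unbounded.

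For $\Pi=e^{F(W)}P$ we have $\mathcal L\Pi=e^{F(W)}\big(F'(W)(\nabla W^\top\phi)P+\mathcal LP\big)$. By (2), it suffices to take $F(0)=0$ and $F'\ge0$ large enough on each level set of $W$. ∎

**Definition 2.** An *$\varepsilon$-perturbation* of $\phi$ in a ball $\Omega$ is a smooth field $\tilde\phi$ with $|\tilde\phi-\phi|\le\varepsilon|\phi|$ that equals $\phi$ outside $\Omega$ and on some neighborhood of the origin. A *time change* is multiplication of a field by a smooth positive function.

By (2) and compactness, there is $c_\Omega>0$ with
$$\nabla W^\top\phi\ge c_\Omega|\nabla W||\phi|\quad\text{on }\Omega.\tag{3}$$
So for $\varepsilon<c_\Omega$, all time changes of $\varepsilon$-perturbations have $W$ as a Lyapunov function and satisfy Assumption 1.

### 2.2 Convex Lyapunov functions and inward sets

A *convex Lyapunov function* is a convex $C^1$ function $V$ with $\nabla V^\top\phi>0$ for $x\ne0$. An *outer normal* of a convex set $\mathcal K$ at $x\in\mathcal K$ is a vector $\nu$ with $\nu^\top(y-x)\le0$ for all $y\in\mathcal K$. It *exposes* $x$ if equality holds only for $y=x$.

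**Definition 3.** A compact convex set $\mathcal K\ni0$ is *inward* if $\nu^\top\phi(x)\le0$ for every extreme point $x$ of $\mathcal K$ and every outer normal $\nu$ at $x$.

Nothing is required at the other boundary points, and $\mathcal K$ may have empty interior. For a polytope, the condition involves only the values of $\phi$ at the vertices. Compact sets do not detect the behavior of $\phi$ at infinity, so we control it separately.

**Assumption 2.** There is a smooth, convex, radially unbounded $U$ with $\nabla U^\top\phi>0$ outside a compact set.

This holds, for instance, if $x^\top\phi(x)>0$ for large $|x|$.

We use the following facts from Rockafellar [10, Sections 10, 18 and 32].

- A compact convex set is the convex hull of its extreme points, and a continuous convex function attains its maximum at one of them.
- Every extreme point is a limit of exposed points (Straszewicz's theorem).
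- A locally uniformly bounded sequence of convex functions on an open convex set has locally uniformly bounded gradients and a locally uniformly convergent subsequence.

## 3 Problem statement

### 3.1 The closed loop of the v-CBC family

Consider an FJR with $n$ links, stiffness matrix $K>0$, constant damping $D=\mathrm{diag}\{D_\ell,D_m\}\ge0$, and inertia $M=\mathrm{diag}\{M_\ell(q_\ell),M_m\}$. We assume that $M_m$ is constant and $0<\underline mI\le M\le\overline mI$. All gain matrices are symmetric positive definite.

For the motor loop we fix the linear choice of [1], with gains $\Lambda_m$ and $K_{md}$. For the link loop we use $\phi$, a gain $K_{\ell d}$, and the metric $c\nabla^2\psi$. The scalar gain $c>0$ does not affect Definition 1. In the error coordinates of [1, Section 4], with $v=M^{-1}\sigma$, the closed loop is
$$\begin{aligned}
\dot{\tilde q}_\ell&=-\phi(\tilde q_\ell)+v_\ell,&
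\dot\sigma_\ell&=-c\nabla\psi(\tilde q_\ell)+K\tilde q_m-(E_\ell+D_\ell+K_{\ell d})v_\ell,\\
\dot{\tilde q}_m&=-\Lambda_m\tilde q_m-\Lambda_m^{-1}Kv_\ell+v_m,&
\dot\sigma_m&=-\Lambda_m\tilde q_m-(D_m+K_{md})v_m .
\end{aligned}\tag{4}$$
Here $\tilde q_\ell=q_\ell-q_{\ell d}(t)$. The matrix $E_\ell$ is linear in $\dot q_\ell$, and $E_\ell+\frac12\dot M_\ell$ is skew-symmetric.

**Remark 1.** The design inequality of [1] contains $\dot\Pi$. Definition 1 takes this derivative along (1), the dynamics for $\sigma_\ell=0$. If it is taken along (4) for all $\sigma_\ell$, the inequality is affine in $\sigma_\ell$ and forces $\partial\Pi/\partial x=0$. This is the Killing field argument of Manchester and Slotine [11]. Thus state-dependent metrics, and the condition on their rows, arise only under the reading used here.

### 3.2 The design problem

We say that a Hessian metric *tracks for all gains* if $\tilde q_\ell(t)\to0$ in (4) for every $c>0$, every $K_{\ell d}$, every smooth reference and every initial state.

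**Problem.** Which fields $\phi$ have a Hessian contraction metric, and which have one that tracks for all gains?

The theorem below answers the second question, and answers the first in a form that is robust to changes of the field.

**Theorem 1.** *Let $n\ge2$, let $\phi$ satisfy Assumptions 1 and 2, and fix a robot and motor gains as in Section 3.1. The following are equivalent.*

*(a) The only inward set is $\{0\}$.*

*(b) There is a convex Lyapunov function.*

*(c) There is a Hessian contraction metric that tracks for all gains.*

*(d) For every ball $\Omega$ there is $\varepsilon>0$ such that every time change of every $\varepsilon$-perturbation of $\phi$ in $\Omega$ has a Hessian contraction metric.*

*If they hold, the metric in (c) can be given any rate $\beta\in(0,\beta_0)$, with exponential tracking as in (7) below.*

## 4 Metric design and convergence analysis

### 4.1 Construction of the metric

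#### 4.1.1 Step 1: A convex Lyapunov function

The construction removes one cap of a convex set at a time. It is in the spirit of the lexicographic ranking functions used for program termination [12].

**Proposition 1.** *Let Assumption 1 hold.*

*(i) If $\mathcal K$ is inward, and $V\in C^1(\mathbb R^n)$ is convex on $\mathcal K$ with $\nabla V^\top\phi>0$ for all $x\ne0$, then $\mathcal K=\{0\}$.*

*(ii) If Assumption 2 holds and the only inward set is $\{0\}$, there is a smooth convex Lyapunov function $V$ with $\nabla^2V\ge P$ that equals $V_0$ near the origin.*

*Proof.* (i) The maximum of $V$ on $\mathcal K$ is attained at an extreme point $x$, where $\nabla V(x)$ is an outer normal. Hence $\nabla V(x)^\top\phi(x)\le0$, so $x=0$. But $V$ decreases strictly along the nonzero trajectories, which tend to $0$. So $0$ is also the strict minimum of $V$, and $\mathcal K=\{0\}$.

(ii) Fix a smooth convex $\chi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and has $\chi'>0$ on $(0,\infty)$. Let $\mathcal V$ consist of the finite sums
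$$V=V_0+\sum_jN_j\,\chi(\nu_j^\top x-h_j),\qquad N_j,h_j>0.$$
Each of them equals $V_0$ near the origin. By (2), the set $\mathcal G_V=\{\nabla V^\top\phi>0\}\cup\{0\}$ is open. Call a compact convex set containing $0$ *good* if it lies in some $\mathcal G_V$, and *bad* otherwise.

Suppose that a bad set exists. The intersection of a chain of bad sets is bad, because an open set containing the intersection contains a member of the chain. By Zorn's lemma there is a minimal bad set $\mathcal K$, and $\mathcal K\ne\{0\}$. We show that it is inward.

First let $\nu$ expose $x\in\mathcal K$, and suppose that $\nu^\top\phi(x)>0$. Then $x\neq0$, so $\nu^\top x>0$. Choose $h\in(0,\nu^\top x)$ such that $\nu^\top\phi>0$ on the cap $\mathcal K\cap\{\nu^\top y\ge h\}$. By minimality, $\mathcal K\cap\{\nu^\top y\le h\}$ lies in some $\mathcal G_V$. The function $\chi'(\nu^\top y-h)\,\nu^\top\phi(y)$ is nonnegative on $\mathcal K$ and positive on the compact set $\mathcal K\setminus\mathcal G_V$. For large $N$, the function $V+N\chi(\nu^\top y-h)$ therefore shows that $\mathcal K$ is good. This contradiction gives $\nu^\top\phi(x)\le0$.

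Next let $x$ be any extreme point, with unit outer normal $\nu$, and let $\overline B$ be the closed unit ball. Then $x+\nu$ is an extreme point of $\mathcal K+\overline B$, so it is a limit of exposed points of that set. These have the form $x_j+\nu_j$, where the unit vector $\nu_j$ exposes $x_j$ in $\mathcal K$. Continuity of the projection onto $\mathcal K$ gives $x_j\to x$ and $\nu_j\to\nu$. Hence $\nu^\top\phi(x)\le0$.

Thus $\mathcal K$ is inward, contrary to the hypothesis, and no bad set exists.

Finally choose $u>U(0)$ with $\nabla U^\top\phi>0$ on $\{U\ge u\}$, and $V_1\in\mathcal V$ with $\{U\le u+1\}\subset\mathcal G_{V_1}$. Take a smooth, convex, nondecreasing $\Gamma$ that vanishes on $(-\infty,u]$ and satisfies $\Gamma'(U)\nabla U^\top\phi>|\nabla V_1^\top\phi|$ on $\{U\ge u+1\}$. Then $V=V_1+\Gamma(U)$ has the required properties. ∎

#### 4.1.2 Step 2: From the Lyapunov function to the metric

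The Hessian of $V$ need not be a contraction metric. We compose $V$ with a rapidly growing function, as in Hörmander's convexification of Carleman weights [13, Chapter 8].

**Proposition 2.** *Let Assumption 1 hold and let $V$ be as in Proposition 1(ii). There is a smooth $F$ such that $\psi=F(V)$ and $\Pi=\nabla^2\psi$ satisfy*
$$\Pi\ge P,\qquad\mathcal L\Pi\ge2\beta\Pi,\qquad\nabla\psi^\top\phi\ge2\beta\psi,\qquad\psi\ge V_0 .\tag{5}$$

*Proof.* Put $\xi=\nabla V$, $\Pi_0=\nabla^2V$ and $w=\xi^\top\phi$. Choose $s_0>0$ such that $V=V_0$ and (2) hold on $\{V\le3s_0\}$. Let $F(0)=0$ and $F'(s)=\exp\int_0^s\kappa$, where $\kappa\ge0$ is nondecreasing and vanishes on $[0,s_0]$. Then $\Pi=F'(\Pi_0+\kappa\xi\xi^\top)\ge P$ and $\psi\ge V\geq V_0$. Since $\nabla w=\Pi_0\phi+\frac{\partial\phi}{\partial x}^\top\xi$,
$$\frac{\mathcal L\Pi-2\beta\Pi}{F'}=\mathcal L\Pi_0-2\beta\Pi_0+\kappa w\Pi_0+(\kappa^2w+\kappa'w-2\beta\kappa)\xi\xi^\top+\kappa(\xi\nabla w^\top+\nabla w\,\xi^\top).$$
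Let $b=\nabla w^\top\Pi_0^{-1}\nabla w$. For $x\neq0$, the Cauchy–Schwarz and Young inequalities give
$$\xi\nabla w^\top+\nabla w\,\xi^\top\ge-\frac w2\Pi_0-\frac{2b}w\xi\xi^\top.$$
Therefore
$$\frac{\mathcal L\Pi-2\beta\Pi}{F'}\ge\Big[\mathcal L\Pi_0-2\beta\Pi_0+\tfrac12\kappa w\Pi_0\Big]+\Big[\kappa'w-\Big(2\beta+\frac{2b}w\Big)\kappa\Big]\xi\xi^\top.\tag{6}$$

The sublevel sets of $V$ are compact. So there is a smooth nondecreasing $N:[0,\infty)\to[1,\infty)$ such that, on $\{V\ge s_0\}$,
$$\mathcal L\Pi_0-2\beta\Pi_0+\tfrac12N(V)w\Pi_0\ge0,\qquad N(V)\,w\ge2\beta+\frac{2b}w,\qquad N(V-s_0)\,w\ge2\beta\Big(1+\frac V{s_0}\Big).$$
Take $\kappa(s)=\theta(s)N(s)\exp\int_0^sN$, where $\theta$ is smooth and nondecreasing, equal to $0$ on $[0,s_0]$ and to $1$ on $[2s_0,\infty)$.

Then $\kappa'\ge N\kappa$, so the second bracket in (6) is nonnegative. The first is nonnegative on $\{V\le2s_0\}$ by (2), and elsewhere because $\kappa\ge N$. This proves the contraction inequality.

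It remains to show that $F'(V)w\ge2\beta F(V)$. On $\{V\le3s_0\}$ this follows from (2) and $F(s)\le sF'(s)$. For $s\ge3s_0$, put $\bar\kappa=\kappa(s-s_0)\ge N(s-s_0)$. Then
$$\frac{F(s)}{F'(s)}=\int_0^s e^{-\int_r^s\kappa}\,dr\le\frac1{\bar\kappa}+se^{-s_0\bar\kappa}\le\frac{1+s/s_0}{\bar\kappa},$$
and the third condition on $N$ applies. ∎

#### 4.1.3 Step 3: Trajectory tracking

Define $\tilde H=c\psi(\tilde q_\ell)+\frac12\tilde q_m^\top\Lambda_m\tilde q_m+\frac12\sigma^\top M^{-1}\sigma$ and $K_d=\mathrm{diag}\{K_{\ell d},K_{md}\}$.

**Corollary 1.** *If $\psi$ satisfies (5), then for all gains and references the solutions of (4) satisfy*
$$\tilde H(t)\le e^{-2\gamma t}\tilde H(0),\qquad\gamma=\min\Big\{\beta,\ \lambda_{\min}(\Lambda_m),\ \frac{\lambda_{\min}(D+K_d)}{\overline m}\Big\}.\tag{7}$$
*In particular, $|\tilde q_\ell(t)|=O(e^{-\gamma t})$.*

*Proof.* The coupling terms cancel, and so do the terms containing $E_\ell$ and $\dot M_\ell$. Hence
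$$\dot{\tilde H}=-c\nabla\psi^\top\phi-|\Lambda_m\tilde q_m|^2-v^\top(D+K_d)v\le-2\gamma\tilde H.$$
The last assertion follows from $\psi\ge V_0$. ∎

### 4.2 Obstructions

#### 4.2.1 False equilibria

**Proposition 3.** *Let Assumption 1 hold and let $\mathcal K\ne\{0\}$ be inward. For every Hessian metric and all large $c$, there is a gain $K_{\ell d}$ such that (4), with a constant reference, has an equilibrium with $\tilde q_\ell\ne0$.*

*Proof.* For small $\epsilon>0$, the function $\psi+\epsilon W$ is convex on $\mathcal K$. If $\nabla\psi^\top\phi\ge0$ everywhere, this contradicts Proposition 1(i). So there is a point $x$ where $a=\phi(x)$ and $b=-\nabla\psi(x)$ satisfy $a^\top b>0$. The matrix
$$K_0=\frac{bb^\top}{a^\top b}+I-\frac{aa^\top}{|a|^2}$$
is positive definite, and $K_0a=b$.

Put $R=D_m+K_{md}$ and $G=[\Lambda_m(I+R^{-1})\Lambda_m]^{-1}$. For large $c$, the gain $K_{\ell d}=cK_0-D_\ell-KGK$ is positive definite. Take
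$$\tilde q_\ell=x,\qquad v_\ell=a,\qquad\tilde q_m=-GKa,\qquad v_m=-R^{-1}\Lambda_m\tilde q_m .$$
Then $\dot q_\ell=0$, so $E_\ell=0$, and all four right-hand sides in (4) vanish. ∎

#### 4.2.2 Sets enclosed by their own future

A convex function that is bounded on a set is bounded above on its convex hull. General metrics obey no such constraint. The next result exploits this difference.

**Proposition 4.** *Let $n\geq2$ and let Assumption 1 hold. Let $Q\not\ni0$ be nonempty, compact and connected, with*
$$Q\subset\operatorname{int}\operatorname{conv}\mathcal O(Q),\tag{8}$$
*and suppose that no $\mathcal O(a)$, $a\in Q$, lies in an affine hyperplane. Let $\rho>0$ be smooth, with $\nabla\rho^\top\phi<0$ on $\mathcal U\setminus\{0\}$ for some forward invariant open set $\mathcal U\supset Q$. Then, for all large integers $k$, the field $\rho^k\phi$ has no Hessian contraction metric.*

*Proof.* Suppose that $\Pi_k=\nabla^2\psi_k$ is such a metric for infinitely many $k$, and put $g_k=\phi^\top\Pi_k\phi$. Evaluating the contraction inequality on the field itself shows that the Krasovskii function $\rho^{2k}g_k$ decreases along its trajectories. These are the trajectories of (1) with a different time, so
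$$g_k(\Phi_tx)\le\Big(\frac{\rho(x)}{\rho(\Phi_tx)}\Big)^{2k}g_k(x),\qquad t\ge0.\tag{9}$$

By compactness there is $T$ such that $Q\subset\operatorname{int}\mathcal C$, where $\mathcal C=\operatorname{conv}\Phi_{[0,T]}(Q)$, and such that no arc $\Gamma_a=\Phi_{[0,T]}(a)$, $a\in Q$, lies in a hyperplane. Fix $a_0\in Q$. After subtracting an affine function and rescaling, we may assume that
$$\psi_k\ge0,\qquad\psi_k(a_0)=0,\qquad\max_{\mathcal C}\psi_k=1.\tag{10}$$
Below, $C$ denotes constants independent of $k$.

*Bounds along an arc.* Fix $a\in Q$. Use flow-box coordinates $(t,y)\mapsto\Phi_t(y)$ on $[-3\tau,T+2]\times\Sigma$, where $\Sigma$ is a closed disc centered at $a$ and transverse to $\phi$. For small $\tau$ and $\Sigma$ this map is an embedding, and the part $\mathcal B=\{|t|\le3\tau\}$ lies in $\mathcal U\cap\operatorname{int}\mathcal C$.

By (10), $\psi_k$ and $\nabla\psi_k$ are uniformly bounded on $\mathcal B$. Integrating $\operatorname{tr}\Pi_k=\Delta\psi_k$ by parts against a cutoff supported in $\mathcal C$ gives $\int_{\mathcal B}g_k\le C$. By (9), there is $\vartheta<1$ with $g_k(t,y)\le\vartheta^kg_k(s,y)$ whenever $s\le-2\tau$ and $t\ge-\tau$. Averaging over $s$ and integrating gives
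$$\mathcal E_k:=\int_{\{t\ge-\tau\}}g_k\longrightarrow0 .$$

Choose a smooth cutoff $\zeta=\zeta_1(t)\zeta_2(y)$, with factors in $[0,1]$, supported in the interior of the part $\{t\ge-\tau\}$ of the box. We require that $\zeta=1$ near $\Gamma_a$ and that $\zeta_1$ is nonincreasing for $t\ge0$. For every $C^1$ scalar or vector function $f$, integration from $t=0$ gives
$$\int\zeta^2|f|\le C\sup_{\mathcal B}|f|+C\int\zeta^2|\partial_tf| .$$
Apply this to $f=\psi_k$, where $|\partial_tf|\le C|\nabla\psi_k|$, and then to $f=\nabla\psi_k$, where $\partial_tf=-\Pi_k\phi$. With $I_k=\int\zeta^2\psi_k$ and $J_k=\int\zeta^2|\Pi_k\phi|$, we obtain $I_k\le C+CJ_k$.

On the other hand, $|\Pi_k\phi|^2\le g_k\,\Delta\psi_k$ because $\Pi_k>0$, and $|\Delta(\zeta^4)|\le C\zeta^2$. Hence
$$J_k^2\le\mathcal E_k\int\zeta^4\Delta\psi_k=\mathcal E_k\int\psi_k\,\Delta(\zeta^4)\le C\mathcal E_kI_k .$$
It follows that $I_k$ is bounded and $J_k\to0$. The value of a convex function at a point is at most its mean over a ball centered there. So the $\psi_k$ are uniformly bounded near $\Gamma_a$.

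*Passage to the limit.* Let $\mathcal D$ be the set of points near which the $\psi_k$ are uniformly bounded. It is open and convex. It contains every $\Gamma_a$, and therefore $\mathcal C$. A subsequence converges locally uniformly on $\mathcal D$ to a convex function $\psi_\infty$, which again satisfies (10).

Fix $a\in Q$ again. Since $J_k\to0$, there are $y_k\to a$ in $\Sigma$ with $\int_0^T|\Pi_k\phi|(t,y_k)\,dt\to0$. Let $l_k\le\psi_k$ be the affine function tangent to $\psi_k$ at $y_k$. Along the arc starting at $y_k$, the gradient of $\psi_k-l_k$ tends to zero uniformly, and hence so does $\psi_k-l_k$. A subsequential limit $l_a$ of the $l_k$ satisfies $l_a\le\psi_\infty$, with equality on $\Gamma_a$. By convexity, equality holds on $\operatorname{conv}\Gamma_a$.

These hulls have nonempty interiors, which overlap for nearby points $a$. So $l_a$ is locally constant in $a$. Since $Q$ is connected, $l_a=l$ does not depend on $a$, and convexity gives $\psi_\infty=l$ on $\mathcal C$. But by (10), $\psi_\infty$ is nonconstant on $\mathcal C$ and has a minimum at the interior point $a_0$. This is a contradiction. ∎

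**Remark 2.** Time-varying metrics, which [1] allows, do not remove this obstruction if they are bounded above and below on compact sets, uniformly in time. The proof needs (9) only for $x$ in a small compact neighborhood of $Q$ and $t\le T+3$. For fixed $k$, the corresponding travel times of $\dot x=-\rho^k\phi$ are bounded. The average of $\Pi_k(\cdot,t)$ over a long enough time interval is therefore a Hessian metric that satisfies (9) there with an extra factor $2$. The proof is unaffected by this factor.

#### 4.2.3 From an inward set to an enclosed set

**Proposition 5.** *Let $n\ge2$, let Assumption 1 hold, and let $\mathcal K\ne\{0\}$ be inward. There is a ball $\Omega$ such that, for every $\varepsilon>0$, some time change of some $\varepsilon$-perturbation in $\Omega$ has a contraction metric but no Hessian contraction metric.*

*Proof.* Let $\Omega$ be centered at $0$, with radius $2\max_{\mathcal K}|x|$. Let $L$ be a Lipschitz constant of $\phi$ on $\Omega$. We may assume $\varepsilon<c_\Omega$. By Assumption 1 there is $\delta\in(0,\frac12)$ with $5L\delta|x|\le\frac\varepsilon2|\phi(x)|$ on $\Omega$.

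*Thickening the set.* By compactness of the unit sphere, there are finitely many $x_j\in\mathcal K\setminus\{0\}$ such that the cones over the open balls $B(x_j,\delta|x_j|/2)$ cover $\mathcal K\setminus\{0\}$. Put
$$r=\tfrac12\min_j|x_j|,\qquad\omega(x)=\max\{|x|-r,0\},\qquad\hat{\mathcal K}=\operatorname{conv}\bigcup_{x\in\mathcal K}\overline B\big(x,\delta\omega(x)\big).$$
The set $\hat{\mathcal K}\subset\operatorname{int}\Omega$ is compact and contains $0$ and the balls $B(x_j,\delta|x_j|/2)$. Every $x\in\mathcal K$ with $0<|x|\le r$ lies on a segment from $0$ to a point of one of these balls. Such an $x$ is therefore interior to $\hat{\mathcal K}$.

Let $Y$ be the compact set of boundary points of $\hat{\mathcal K}$ that lie in some $\overline B(x,\delta\omega(x))$ with $x\in\mathcal K$ and $|x|\ge r$. By the previous paragraph, $Y$ contains all nonzero extreme points of $\hat{\mathcal K}$, and the centers concerned satisfy $|x|>r$. So each $z\in Y$ lies on a ball of positive radius contained in $\hat{\mathcal K}$. It has a unique unit outer normal $\nu(z)$, and $z=x+\delta\omega(x)\nu(z)$. Uniqueness makes $\nu$ continuous on $Y$. Also $0\notin Y$.

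Let $z=x+\delta\omega(x)\nu$ be a nonzero extreme point. Then $x$ maximizes the convex function $\nu^\top y+\delta\omega(y)$ over $\mathcal K$, so $\nu+\delta x/|x|$ is an outer normal of $\mathcal K$ at $x$.

Moreover, $x$ is extreme in $\mathcal K$. Indeed, if $x=\frac12(y_1+y_2)$ with $y_i\in\mathcal K$, maximality forces $\omega(x)=\frac12(\omega(y_1)+\omega(y_2))$. Then $z$ is the midpoint of the points $y_i+\delta\omega(y_i)\nu\in\hat{\mathcal K}$, which must coincide. This gives $|y_1-y_2|\le\delta|y_1-y_2|$, so $y_1=y_2$.

Since $\mathcal K$ is inward, $\nu^\top\phi(x)\le\delta|\phi(x)|$. Using $|z-x|\le\delta|x|$ and $|x|\le2|z|$, we obtain
$$\nu(z)^\top\phi(z)\le4L\delta|z| .\tag{11}$$
By continuity, (11) holds on the closure $Z\subset Y$ of the set of nonzero extreme points.

*Turning the field.* Choose a smooth field $\hat\nu$ with compact support in $\operatorname{int}\Omega\setminus\{0\}$, with $|\hat\nu|\le1$, and with $\nu^\top\hat\nu>\frac45$ on $Z$. Put $\hat\phi=\phi-5L\delta|x|\hat\nu$. This is an $\varepsilon/2$-perturbation, and $\nu^\top\hat\phi<0$ on $Z$ by (11).

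So the backward trajectory of $\dot x=-\hat\phi$ from any $z\in Z$ immediately enters the interior of $\hat{\mathcal K}$. By compactness, $Z$ lies in the future of a compact set $Q\subset\operatorname{int}\hat{\mathcal K}\setminus\{0\}$. This open set is connected because $n\ge2$, so we may enlarge $Q$ to make it connected.

*Leaving all hyperplanes.* Choose $s>0$ such that $\{W\le4s\}$ lies in $\Omega$ and misses $Q\cup Z$. Let $\theta$ be a cutoff supported in $(s,4s)$ and equal to $1$ on $[2s,3s]$. Put
$$\tilde\phi=\hat\phi+\varepsilon'\theta(W)\,\eta(jW),\qquad\eta(u)=(\cos u,\cos2u,\dots,\cos nu)^\top.$$
For a small fixed $\varepsilon'>0$, this is an $\varepsilon$-perturbation for every integer $j$. The arcs from $Q$ to $Z$ are unchanged, since $W>4s$ on them.

By (3), every trajectory from $Q$ crosses the shell $\{2s\le W\le3s\}$. There its speed is bounded and $-\dot W$ is bounded away from zero, uniformly in $j$. If the trajectory lay in a hyperplane with unit normal $e$, then $e^\top\hat\phi+\varepsilon'e^\top\eta(jW)$ would vanish along it in the shell. Over one period of $\eta(jW)$, the first term varies by $O(1/j)$. The second varies by at least a positive constant independent of $e$ and $j$. This is impossible for large $j$, and we fix such a $j$.

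For $\tilde\phi$, the closure of $\mathcal O(Q)$ contains $Z\cup\{0\}$, and hence all extreme points of $\hat{\mathcal K}$. A convex set and its closure have the same interior, so (8) holds. Proposition 4 now applies with $\rho=1+e^{-W}$. For large $k$, the field $\rho^k\tilde\phi$ has no Hessian contraction metric, although it has a contraction metric by Lemma 1. ∎

### 4.3 Proof of Theorem 1

Proposition 1 shows that (a) and (b) are equivalent.

Assume (a), and take $V$ from Proposition 1(ii). Proposition 2 and Corollary 1 give (c) and the final assertion. Inequality (3) also holds for $V$, with another constant. So for small $\varepsilon$, the function $V$ is a convex Lyapunov function for every time change $\rho\tilde\phi$ of an $\varepsilon$-perturbation. The linearization of that field is $\rho(0)A$. Proposition 2 therefore applies to it with the same $P$ and the rate $\rho(0)\beta$, which proves (d).

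If (a) fails, Proposition 3 excludes (c) and Proposition 5 excludes (d). ∎

## 5 Examples

### 5.1 Contracting fields without a Hessian contraction metric

Let
$$\phi(x)=\begin{bmatrix}x_1+x_2-x_1^2\\-x_1+x_2+x_1^2+2x_1x_2-2x_1^3\end{bmatrix},\qquad u=(x_1,\ x_2-x_1^2).$$
In the coordinates $u$, system (1) reads $\dot u_1=-u_1-u_2$, $\dot u_2=u_1-u_2$. So Assumption 1 holds.

**Corollary 2.** *For all large integers $k$, the polynomial field $\big(1+(|u|^2-10^6)^2\big)^k\phi$ has a contraction metric but no Hessian contraction metric.*

*Proof.* The trajectory of (1) from $a=(0,r)$ is $u=re^{-t}(-\sin t,\cos t)$. At the times $\pi/2$, $\pi$ and $3\pi/2$, it visits the points
$$x=(-re^{-\pi/2},\,r^2e^{-\pi}),\qquad(0,\,-re^{-\pi}),\qquad(re^{-3\pi/2},\,r^2e^{-3\pi}).$$
The segment joining the first and third points crosses the vertical axis at height $r^2e^{-2\pi}$. For $r=600>e^{2\pi}$, the point $a$ is therefore interior to the triangle they span. Apply Proposition 4 with $Q=\{a\}$ and $\mathcal U=\{|u|<1000\}$. A contraction metric exists by Lemma 1. ∎

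Smooth examples exist in every dimension $n\ge2$. Start from the field $\phi(x)=x$ and a point $x_0\ne0$. Conjugate by a diffeomorphism supported near $x_0$ that fixes $x_0$ and reverses the radial direction there by a half turn. The new field has $\phi(x_0)=-x_0$, so the segment $[0,x_0]$ is inward and Proposition 5 applies. For $n=1$, every metric is Hessian.

### 5.2 A Hessian contraction metric that does not give tracking

Choose $r$ with $2\sinh(r/\sqrt2)<\sinh(3r/4)$. Let $h$ be an increasing diffeomorphism of $\mathbb R$ that equals $\operatorname{arsinh}$ on $[-\sinh r,\sinh r]$ and is the identity outside a larger interval. With $z=(h(x_1),h(x_2))^\top$, define
$$\phi(x)=\mathrm{diag}\Big\{\frac1{h'(x_i)}\Big\}\begin{bmatrix}1/20&1\\-1&1/20\end{bmatrix}z,\qquad\Pi=\mathrm{diag}\{h'(x_i)^2\}.$$
The metric $\Pi$ has conservative rows and is bounded above and below. It is the Euclidean metric in the coordinates $z$, so it is a contraction metric with rate $1/20$. Assumption 1 holds. So does Assumption 2, since $x^\top\phi=|z|^2/20+O(|z|)$.

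Let $a$ be the point with $z=r(1,1)/\sqrt2$. By time $7\pi/4$, its trajectory has met all four half-axes, with $|z|\ge re^{-7\pi/80}>3r/4$. The closed convex hull $\mathcal K$ of $\mathcal O(a)$ thus contains the set $\{|x_1|+|x_2|\le\sinh(3r/4)\}$, which has $a$ in its interior. Every extreme point of $\mathcal K$ is then of the form $\Phi_t(a)$ with $t>0$. At such a point the trajectory is tangent to every supporting line, so $\mathcal K$ is inward.

By Proposition 3, every Hessian metric, including $\Pi$, produces a false equilibrium for some gains. This has three consequences.

- Under the reading in Remark 1, the tracking conclusion of [1] fails for some state-dependent metrics. Constant metrics do not have this defect, since for them the contraction inequality integrates to $x^\top\Pi\phi>0$.
- Condition (d) of Theorem 1 cannot be replaced by the existence of a Hessian contraction metric for $\phi$ alone.
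- The necessary condition of [8] is not sufficient. It excludes inward segments $[0,x]$, and it holds here because $|z|$ increases along both $\phi(x)$ and $x$.

### 5.3 The saturated-type field

For $\phi_i(x)=\lambda_i\tanh x_i$ with $\lambda_i>0$, the constant metric used in [1] has a contraction rate that tends to zero as $|x|\to\infty$. Since $|x|^2$ is a convex Lyapunov function, Theorem 1 provides a Hessian metric with a constant rate. In this case one such metric is explicit: $\Pi=\mathrm{diag}\{\cosh^2x_i\}$ satisfies $\mathcal L\Pi=\mathrm{diag}\{2\lambda_i\cosh^2x_i\}$.

## 6 Conclusions

The requirement of conservative rows restricts the v-CBC family in every dimension $n\ge2$. Under Assumptions 1 and 2, a field can be completed to a member of the family that tracks for all gains exactly when it has a convex Lyapunov function. Inward convex sets are the only obstruction. The same condition characterizes the existence of Hessian contraction metrics under small perturbations and arbitrary time changes.

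We have not characterized existence for a single field without this robustness, which Section 5.2 shows to be a strictly weaker property. Proposition 4 also gives no explicit value of the exponent $k$.
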